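# Communication Lower Bounds for Symbolic Automatic Relations and the Limits of Their Reduction to CHC Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimoda, Kobayashi, Sakayori and Sato prove properties of lists by defining each predicate and its negation with symbolic automatic relations, and translating the product automaton into constrained Horn clauses (CHCs) over integers. Whether this succeeds depends on the definitions chosen. We show that it can fail for every choice of normal-form definitions with linear guards. We construct a predicate $H$ such that $H$ and $\neg H$ have such definitions, but the clauses generated for $H(X)\Rightarrow H(X)$ never have a Presburger model. Nor do they have a quantifier-free model built from polynomial inequalities and congruences with constant moduli. The proof turns a model into a deterministic communication protocol. We also obtain a CHC system over lists that has a model in the language of Shimoda et al., although their model check cannot confirm any model using such definitions and invariants.

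## 1 Introduction

Program verifiers depend on SMT and CHC solvers, which handle integers much better than lists. Shimoda et al. [18] introduced *symbolic automatic relations* (SARs) to reduce reasoning about lists to reasoning about integers. A predicate is defined by an automaton that reads its arguments, together with existentially quantified auxiliary lists, one position at a time. It belongs to the class $\Delta_1^{\mathrm{sar}}$ if both it and its negation can be defined in this way. The user supplies the two definitions. To prove $P\Rightarrow Q$, the procedure forms the product of the automata for $P$ and $\neg Q$, translates it into CHCs over integers, and asks a solver for a model. A model is an inductive invariant showing that the product accepts nothing.

The procedure is incomplete, because satisfiability of SARs is undecidable [18]. That argument concerns given automata, however, and a predicate has many definitions. Consider the statement

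$$(\forall y\in X.\ y\ge x)\ \Rightarrow\ \mathit{sum}(X)\ge x\cdot \mathit{length}(X).$$

It appears to need a nonlinear invariant, which is the reason given in [18] for the one benchmark that no backend solved. Yet its two sides have definitions for which a linear invariant suffices. The same holds for every valid implication between two predicates that are computed by a linear fold followed by a decidable test (Proposition 1). One might therefore hope that every failure can be repaired by better definitions, perhaps together with a backend that finds polynomial invariants.

We show that this hope fails even for an implication of the form $P\Rightarrow P$. We construct a predicate $H\in\Delta_1^{\mathrm{sar}}$ with the following property.

> Take any definitions of $H$ and $\neg H$ that have Presburger guards and are in the normal form on which the translation of [18] is defined. The CHCs generated for $H(X)\Rightarrow H(X)$ are satisfiable, but no Boolean combination of polynomial inequalities and polynomial congruences with constant moduli defines a model.

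The definitions may use any number of auxiliary lists and parameters, and may run arbitrary computations after the input ends. The restrictions matter. Every decidable predicate has definitions for which $P\Rightarrow P$ has a linear proof if list elements are bounded or guards may multiply. Models also exist if polynomial formulas may be existentially quantified.

For the proof, we cut a list of $n$ elements from $\{0,\dots,B-1\}$ in two and give the parts to two players. A polynomial model lets them evaluate the predicate *deterministically* with $O(n+\log B)$ bits of communication. Our predicate has short certificates for both answers, which makes it definable, but it needs $\Omega(n^{1.16})$ bits for a bound $B$ with $\log B\le n$.

This paper contributes (i) a translation of polynomial models into communication protocols; (ii) the incompleteness theorem above, with a quantitative version for interpolants; (iii) a resulting limit on the ICE-based solver proposed in [18]; and (iv) upper bounds showing that the three restrictions just mentioned are needed.

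Section 2 recalls the reduction. Section 3 constructs $H$, and Section 4 extracts protocols from models. Section 5 proves the main theorem and its consequences. Sections 6 and 7 contain related work and conclusions.

## 2 Preliminaries

**Notations.** We write $[B]=\{0,\dots,B-1\}$. List positions start at $0$, and logarithms are binary. The padding symbol is $\Box$. Reading a list beyond its end gives $\Box$.

### 2.1 Definitions by SARs

A *symbolic synchronous automaton* $M$ is a nondeterministic finite automaton whose letters are tuples over $\mathbb Z\cup\{\Box\}$. Each transition has a *guard*, which is a formula in the components of the letter and in finitely many integer parameters. The formula $R_M(\tilde T,\tilde x)$ says that $M$, with parameters $\tilde x$, accepts the lists $\tilde T$ when they are padded to the length of the longest one and read in parallel.

**Definition 1.** A *definition* of a predicate $P(X,\tilde x)$ is an equivalent formula

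$$\varphi=\exists\tilde y\,\exists\tilde Y.\ R_M(\tilde T,\tilde x,\tilde y)$$

in normal form. This means that the terms $\tilde T$, called *tracks*, are distinct and of the form $\mathit{nil}$ or $\mathit{tail}^j(Z)$ for a list variable $Z$, and that $\mathit{tail}^j(Z)$ is a track whenever $\mathit{tail}^{j+1}(Z)$ is. The argument $X$, if present, is a track. The definition is *linear* if its guards use only Presburger arithmetic and tests for $\Box$.

If $P$ and $\neg P$ have definitions, then $P\in\Delta_1^{\mathrm{sar}}$.

The *product* $\varphi\times\psi$ defines $\varphi\wedge\psi$. To form it, rename bound variables apart, take the union of the tracks and of the parameters, and run the two automata in parallel. A factor whose own tracks all hold $\Box$ can only wait, and can do so only in a final state. Products of linear definitions are linear.

### 2.2 The Reduction to CHCs

We describe the clauses of [18, Section 5.2] as a transition system. A *configuration* of $\varphi$ consists of a state, the next letter, and the values of the parameters.

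- A configuration is *initial* if its state is initial, any track $\mathit{nil}$ holds $\Box$, and $\mathit{tail}^{j+1}(Z)$ holds $\Box$ whenever $\mathit{tail}^j(Z)$ does.
- A *step* follows a transition whose guard is true, and requires that some track does not hold $\Box$. It preserves the parameters, and a track holding $\Box$ keeps that value. The new value of $\mathit{tail}^j(Z)$ is the old value of $\mathit{tail}^{j+1}(Z)$ whenever both are tracks. The new letter is otherwise arbitrary.
- A configuration is *final* if its state is final and all tracks hold $\Box$.

A *model* of the clauses $\Pi(\varphi)$ is a set of configurations that contains the initial ones, is closed under steps, and contains no final one.

A *run* is a path from an initial to a final configuration. In a run, each track $Z$ spells a list, and at time $i$ the track $\mathit{tail}^j(Z)$ holds element $i+j$ of that list. If $X$ is the only free variable, then $\varphi(w)$ holds exactly when there is a run *on $w$*, meaning one in which $X$ spells $w$. The clauses have a model exactly when $\varphi$ is unsatisfiable.

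We identify configurations with integer vectors. An integer $a$ on a track is coded as $(0,a)$, and $\Box$ as $(1,0)$. States are numbered, and a state of a product is coded componentwise. For a linear definition, the set of initial configurations and the step relation are Presburger-definable.

**Definition 2.** A *polynomial formula* is a Boolean combination of atoms $g\ge0$ and $g\equiv0\pmod m$, where $g$ is an integer polynomial and $m$ is a positive constant. Its *degree* is the largest degree of its polynomials. Its *weight* is $(r+2)m^*$, where $r$ is the number of inequalities and $m^*$ is the least common multiple of the moduli ($1$ if there are none). A set is *polynomial* if such a formula defines it.

By quantifier elimination, every Presburger set is polynomial.

**Definition 3.** An *$h$-interpolant* for $\Pi(\varphi)$ is a set that contains every configuration reachable from an initial one in exactly $h$ steps, and no configuration from which a final one is reachable.

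A model is an $h$-interpolant for every $h$. If $\varphi$ is linear and unsatisfiable, the configurations reachable in $h$ steps form a Presburger $h$-interpolant.

### 2.3 Communication Protocols

In a *deterministic protocol*, Alice holds $u$ and Bob holds $v$. They exchange bits until the transcript determines the output. Their computing power is unlimited, and the *cost* is the largest number of bits exchanged. The inputs that reach a node of the protocol tree form a product set $U\times V$.

## 3 Expressing a Hard Predicate

We first describe predicates for which good definitions always exist. We then obtain $H$ from them by quantifying three integers.

### 3.1 Fold Tests

**Definition 4.** A predicate $P(X,\tilde x)$ is a *fold test* if it can be evaluated as follows, for Presburger-definable total functions $\iota,\delta$ and a decidable set $E\subseteq\mathbb Z^k$. Start with $z=\iota(\tilde x)$, replace $z$ by $\delta(z,a)$ for each element $a$ of $X$ in turn, and test whether $z\in E$.

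The negation of a fold test is a fold test. Both sides of the implication displayed in Section 1 are fold tests, since the multiplication can be left to $E$.

**Proposition 1.** *Two disjoint fold tests $P,Q$ with the same arguments have linear definitions $\varphi,\psi$ such that $\Pi(\varphi\times\psi)$ has a Presburger model.*

*Proof.* Take a deterministic register machine that performs both folds, one element per move, and then decides both final tests by a counter program. It halts in $q_P$ if $P$ holds, in $q_Q$ if $Q$ holds, and in a third state otherwise. We may assume that its start state $q_0$ is never re-entered.

As in [18, Section 4], record the history of register $j$ in a list $Y_j$. Use the tracks $X$, $Y_j$ and $\mathit{tail}(Y_j)$. Each move becomes a transition whose guard requires integer values on the $Y_j$, and requires the $\mathit{tail}(Y_j)$ to hold the updated values. Transitions from $q_0$ also require the initial register values. Add transitions $q_P\to f_P$ and $q_Q\to f_Q$ to new states, guarded by the condition that every $\mathit{tail}(Y_j)$ holds $\Box$. Taking $f_P$ as the only final state defines $P$, and taking $f_Q$ defines $Q$.

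Consider the product configurations in which the two states are equal and, unless that state is $q_0$, the two copies of each track $Y_j$ hold equal values. This set contains the initial configurations. It is closed under steps because the machine is deterministic and the factors share $X$ and $\tilde x$. It contains no final configuration, since $f_P\ne f_Q$. ∎

In particular, fold tests are in $\Delta_1^{\mathrm{sar}}$. Omitting the fold shows the same for decidable predicates on integers.

Proposition 1 does not give a verification method, because the definitions are correct only if $P$ and $Q$ are indeed disjoint. It shows how much freedom a lower bound for all definitions has to allow for.

### 3.2 The Predicate $H$

We use a small variant of a Boolean function of Abbott, Mhalla and Pocreau [1]. With indices modulo $3$, let

$$f(x_0,x_1,x_2,y_0,y_1,y_2)=\sum_{i=0}^{2}(1-x_{i+1})\,x_{i+2}\,y_i .$$

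If $x_0=x_1=x_2$, then $f=0$. Otherwise exactly one $i$ has $x_{i+1}=0$ and $x_{i+2}=1$, and then $f=y_i$.

Let $F_0$ be a single variable, and let $F_{d+1}$ be $f$ applied to six disjoint copies of $F_d$. We index the $6^d$ variables of $F_d$ by pairs $(\beta,\omega)\in\{0,1,2\}^d\times\{0,1\}^d$. Variable $(\beta,\omega)$ receives the index $(i\beta,0\omega)$ in the copy substituted for $x_i$, and $(i\beta,1\omega)$ in the copy substituted for $y_i$. In lexicographic order, the variables form $3^d$ consecutive *blocks* of length $2^d$, one for each $\beta$.

**Lemma 1.** *For every input of $F_d$, one can choose one variable in each block so that the values of the chosen variables determine $F_d$.*

*Proof.* The case $d=0$ is trivial. The value of $f$ is determined either by $x_0,x_1,x_2$ or by $x_{i+1},x_{i+2},y_i$ for some $i$. In both cases we use exactly one of $x_j,y_j$ for each $j$. Apply the induction hypothesis to the three corresponding copies. ∎

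For lists $u,v$ of equal length, let $\mathrm{eq}(u,v)$ be the bit vector whose bit $i$ is $1$ exactly when $u_i=v_i$.

**Definition 5.** $H(X)$ holds if, for some $d\ge1$, we have $X=uv$ with $|u|=|v|=6^d$ and $F_d(\mathrm{eq}(\bar u,\bar v))=1$. Here the bar replaces every element outside $[B]$ by $0$, where $B=2^{2^d}$.

**Proposition 2.** *Both $H$ and $\neg H$ have linear definitions.*

*Proof.* The idea is that a block of length $b$ gives an automaton enough time to compare one element with a string of $b$ bits.

Define $\mathit{fit}(X,b,B,c)$ as follows. We require $b,B\ge1$ and $4^n\le c<2\cdot4^n$, where $n=|X|$. Write digit $i$ of $c$ in base $4$, counted from the least significant digit, as $2\mu_i+\nu_i$ with $\mu_i,\nu_i\in\{0,1\}$. Let $\bar X$ be $X$ with the elements outside $[B]$ replaced by $0$, and divide its positions into consecutive blocks of length $b$. In each complete block, we require $\sum_i\mu_i\bar X_i$ to equal the number whose binary digits are the $\nu_i$ of that block, most significant first.

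This is a fold test. Each step divides a copy of $c$ by $4$, updates the two numbers, and advances a counter. When the counter reaches $b$, the step records whether the numbers differ and resets them and the counter. The final test, which is Presburger, checks that $b,B\ge1$, that no difference occurred, and that the copy of $c$ has become $1$.

For $\sigma\in\{0,1\}$, let $E_\sigma$ consist of the triples $(b,B,c)$ such that $4^n\le c<2\cdot4^n$ for some $n$, necessarily unique, and one of the following holds.

1. We have $n=2\cdot6^d$, $b=2^d$ and $B=2^b$ for some $d\ge1$, and $H$ has truth value $\sigma$ on every list in $[B]^n$ that fits $(b,B,c)$.
2. We have $\sigma=0$, and $n$ is not of the form $2\cdot6^d$ with $d\ge1$.

These sets are decidable by finite search. We claim that $H(X)$ has truth value $\sigma$ exactly when

$$\exists b,B,c.\ \mathit{fit}(X,b,B,c)\wedge(b,B,c)\in E_\sigma. \tag{1}$$

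Suppose (1) holds. In case 2, $H(X)$ is false because of the length of $X$. In case 1, $\bar X$ also fits, and $H(X)=H(\bar X)=\sigma$.

Conversely, suppose $H(X)$ has truth value $\sigma$. If $|X|=2\cdot6^d$, write $X=uv$ with $|u|=|v|$ and apply Lemma 1 to $\mathrm{eq}(\bar u,\bar v)$. Let $\mu$ mark the chosen positions in both halves, and let $\nu$ spell the marked element of $\bar X$ in each block. Every fitting list in $[B]^n$ agrees with $\bar X$ at the marked positions, so case 1 applies. For any other length $n$, use the triple $(1,1,4^n)$.

The body of (1) is a fold test, so Proposition 1 gives the required definitions. ∎

## 4 Reduction to Communication Protocols

Throughout this section, $\varphi$ and $\psi$ are linear definitions whose only free variable is $X$. Fix $\rho$ such that $\mathit{tail}^\rho(X)$ is a track of neither. Let $\mathrm{Cut}_\varphi(u,v)$ be the set of configurations that occur at time $|u|$ in runs of $\varphi$ on $uv$, and similarly for $\psi$.

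### 4.1 Overview

Alice collects configurations of $\psi$ that are compatible with her part of the list, and Bob does the same for his part. If $\psi$ holds, their sets intersect. If $\varphi$ holds, substituting a configuration of $\varphi$ into the model gives a formula that separates the two sets, although neither player knows which configuration to substitute.

Two facts let them distinguish these cases cheaply. Linearity of the guards reduces the relevant configurations to $2^{O(n+\log B)}$ candidates. Polynomiality of the model then lets them discard a quarter of the candidates with a constant number of bits.

### 4.2 Separation and Representatives

For configurations $s$ of $\varphi$ and $t$ of $\psi$, let $\langle s,t\rangle$ be the corresponding configuration of the product, with the shared tracks taken from $s$.

**Lemma 2.** *Let $J$ be an $h$-interpolant for $\Pi(\varphi\times\psi)$, let $|u|=|u'|=h$, and let $s\in\mathrm{Cut}_\varphi(u,v)$.*

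1. *If $t\in\mathrm{Cut}_\psi(u,v')$ and $v,v'$ agree at their first $\rho$ positions, then $\langle s,t\rangle\in J$.*
2. *If $t\in\mathrm{Cut}_\psi(u',v)$, then $\langle s,t\rangle\notin J$.*

*Proof.* Take runs through $s$ and $t$. Their shared tracks are of the form $\mathit{nil}$ or $\mathit{tail}^j(X)$ with $j<\rho$. By normal form, any two consecutive tails among the tracks of the product belong to a common factor. Hence the two runs combine into a path of the product over any interval in which their shared tracks agree.

In case 1 they agree at times $0,\dots,h$, so $\langle s,t\rangle$ is reachable in $h$ steps. In case 2 they agree from time $h$ onwards. Letting the shorter run wait in its final configuration gives a path from $\langle s,t\rangle$ to a final configuration. ∎

The integers in a run need not satisfy any computable bound, because an arbitrary computation may follow the input. The next lemma bounds the number of configurations needed, without bounding their size.

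**Lemma 3.** *There is a constant $C$, depending only on $\psi$, with the following property. For all $1\le h\le n$ and $B\ge2$, some set $W_0$ of at most $(2^nB)^C$ configurations meets every nonempty set $\mathrm{Cut}_\psi(u,v)$ with $u\in[B]^h$ and $v\in[B]^{n-h}$.*

We use two known facts. Every Presburger set is a finite union of *linear sets* $z_0+\mathbb Ng_1+\dots+\mathbb Ng_r$ [8]. If an integer matrix $A$ has $m$ rows, each of $1$-norm at most $a$, then every nonnegative integer solution of $Ax=0$ is a sum of such solutions of $1$-norm at most $(1+a)^m$ [15].

*Proof.* For $w\in[B]^n$, consider the paths $t_0\to\dots\to t_n$ in which $t_0$ is initial and track $X$ holds $w_i$ in $t_i$ for $i<n$. Let $S_w\subseteq\mathbb Z^K$ be the set of their pairs $(t_h,t_n)$. The dimension $K$ depends only on $\psi$. Let $G$ be the set of pairs $(t,t')$ such that $X$ holds $\Box$ in $t'$ and a final configuration is reachable from $t'$. Then $\mathrm{Cut}_\psi(u,v)$ consists of the first components of $S_{uv}\cap G$.

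*Claim.* Every $z\in S_w$ lies in a linear set

$$z_0+\mathbb Ng_1+\dots+\mathbb Ng_K\subseteq S_w$$

whose defining vectors have entries of absolute value at most $(2^nB)^{O(1)}$.

Since $K$ is fixed, only $(2^nB)^{O(1)}$ linear sets have defining vectors this small. From each one that meets $G$, choose a point of the intersection and put its first component into $W_0$. If $z\in S_w\cap G$, the point chosen from the linear set given by the claim also lies in $S_w\cap G$. It therefore suffices to prove the claim.

Write the initial set and the step relation as finite unions of linear sets. Fix a path witnessing $z\in S_w$, and select one of these linear sets for $t_0$ and one for each step. Paths that follow this selection and read $x_0,\dots,x_{n-1}\in\mathbb N$ on track $X$ are described by $O(n)$ linear equations. The unknowns range over $\mathbb N$. They are the $x_i$, the coefficients in the selected linear sets, and two unknowns for each coordinate of each $t_i$, whose difference is that coordinate. Make the system homogeneous by multiplying its constant terms by a new unknown $\xi$. Every row has $1$-norm $O(1)$.

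Let $\pi$ be the linear map that extracts $(t_h,t_n)$ from a solution. Every solution with $\xi=1$ and $x=w$ is mapped into $S_w$, and one of them is mapped to $z$. Write that one as a sum of solutions of $1$-norm at most $N=2^{O(n)}$.

Since $\xi+\sum_i x_i\le nB$, at most $nB$ summands have $(\xi,x)\ne0$. Let $z'$ be the image of their sum, and let $g_1,\dots,g_r$ be the distinct images of the other summands. Then

$$z\in z'+\mathbb Ng_1+\dots+\mathbb Ng_r\subseteq S_w,$$

where $\|z'\|_\infty\le nBN$, $\|g_i\|_\infty\le N$ and $r\le(2N+1)^K$.

It remains to reduce the number of generators, which we do by a discrete Carathéodory argument (cf. [6]). Choose the lexicographically least $\lambda\in\mathbb N^r$ with $z=z'+\sum_i\lambda_ig_i$, and put $\Theta=K!\,N^K$. By Cramer's rule, any $K+1$ of the $g_i$ satisfy a nonzero integer dependence with coefficients of absolute value at most $\Theta$. If $K+1$ of the $\lambda_i$ were at least $\Theta$, we could both add and subtract such a dependence, contradicting minimality.

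Keep as generators the at most $K$ vectors with $\lambda_i\ge\Theta$, adding zero vectors if necessary. Absorb the remaining terms $\lambda_ig_i$ into $z'$. The resulting base has entries of absolute value at most $nBN+r\Theta N=(2^nB)^{O(1)}$. ∎

### 4.3 The Protocol and Its Correctness

We use the cutting lemma [5] in the following form. Fix $D$. For every finite set $\mathcal H$ of hyperplanes in $\mathbb R^D$ and every $q\ge1$, the space can be covered by $O(q^D)$ closed convex cells with nonempty interiors, each interior meeting at most $|\mathcal H|/q$ of the hyperplanes.

The next lemma combines this with linearization, as is customary for semialgebraic relations (cf. [2]).

**Lemma 4.** *Fix $k,e\ge1$. Let $J(s,t)$ be a polynomial formula of degree at most $e$ and weight $\kappa$, where $s\in\mathbb Z^k$. For every finite nonempty set $W$ of values of $t$, there is a family $\mathcal C(W)$ of $\kappa^{O(1)}$ subsets of $W$ such that*

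- *each member has at least $|W|/4$ elements, and*
- *for every $s$, the truth value of $J(s,\cdot)$ is constant on some member.*

*The implicit constant depends only on $k$ and $e$.*

*Proof.* Let $\hat s\in\mathbb R^D$ list the nonconstant monomials in $s$ of degree at most $e$. For each inequality $g\ge0$ of $J$ and each $t\in W$, write $g(s,t)=\ell_{g,t}(\hat s)$ with $\ell_{g,t}$ affine. If $\ell_{g,t}$ is nonconstant, take the hyperplane $\ell_{g,t}=-\eta_{g,t}$, choosing the numbers $\eta_{g,t}\in(0,1)$ so that all these hyperplanes are distinct. As $g$ is integer-valued, no $\hat s$ lies on this hyperplane, and its side determines whether $g(s,t)\ge0$.

There are at most $\kappa|W|$ hyperplanes. Apply the cutting lemma with $q=2\kappa$, and assign each $s$ to a cell containing $\hat s$. Classify the vectors $s$ by their cell and by their residues modulo $m^*$. This gives $\kappa^{O(1)}$ classes.

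Within a class, every congruence has a fixed truth value for each $t$. An inequality can change its truth value only if its hyperplane meets the interior of the cell. So for at least half of the $t\in W$, the value of $J(s,t)$ is the same throughout the class. At least half of these $t$ share the same value. Put the set of those $t$ into $\mathcal C(W)$. ∎

**Theorem 1 (From interpolants to protocols).** *For linear definitions $\varphi(X),\psi(X)$ and a degree $e\ge1$, there is a constant $C$ with the following property. Let $1\le h\le n$ and $B\ge2$. Suppose $\Pi(\varphi\times\psi)$ has a polynomial $h$-interpolant of degree at most $e$ and weight $\kappa$. Then some deterministic protocol of cost at most*

$$C\,(n+\log B)\log\kappa,$$

*given $u\in[B]^h$ and $v\in[B]^{n-h}$, outputs $1$ if $\varphi(uv)$ holds and $0$ if $\psi(uv)$ holds.*

*Proof.* Write $J(s,t)$ for the formula saying that $\langle s,t\rangle$ lies in the interpolant. Fix the set $W_0$ of Lemma 3 and the families $\mathcal C(W)$ of Lemma 4.

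Bob first sends the first $\rho$ elements of $v$, or all of $v$ if it is shorter. Alice and Bob then know, respectively,

$$W_{\mathrm A}=W_0\cap\bigcup_{v'}\mathrm{Cut}_\psi(u,v'),\qquad W_{\mathrm B}=W_0\cap\bigcup_{u'}\mathrm{Cut}_\psi(u',v).$$

Here $v'\in[B]^{n-h}$ ranges over the lists that agree with Bob's message, and $u'$ ranges over $[B]^h$. Starting from $W=W_0$, they repeat the following round.

1. If $W$ is empty, they output $1$.
2. Alice names a member of $\mathcal C(W)$ disjoint from $W_{\mathrm A}$, if there is one. Otherwise Bob names a member disjoint from $W_{\mathrm B}$, if there is one.
3. If a member was named, they remove its elements from $W$. Otherwise they output $0$.

Each round costs $O(\log\kappa)$ bits, and each round but the last removes at least a quarter of $W$. There are therefore $O(n+\log B)$ rounds, which gives the stated cost.

If $\psi(uv)$ holds, then $W_0\cap\mathrm{Cut}_\psi(u,v)$ has an element. It lies in both $W_{\mathrm A}$ and $W_{\mathrm B}$, so it is never removed, and the output is $0$.

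If $\varphi(uv)$ holds, choose $s\in\mathrm{Cut}_\varphi(u,v)$. By Lemma 2, $J(s,\cdot)$ is true on $W_{\mathrm A}$ and false on $W_{\mathrm B}$. A member of $\mathcal C(W)$ on which it is constant is disjoint from one of these sets. Thus a member is named whenever $W$ is nonempty, and the output is $1$. ∎

**Remark 1.** For fixed $\kappa$, both terms of the bound are needed. The predicate "$X=uu$ for a bit string $u$" requires $n/2$ bits at the middle cut. The predicate "the first and last elements are equal" requires $\log B$ bits. Both are fold tests, so Proposition 1 applies to them and their negations.

## 5 Incompleteness Result

### 5.1 The Lower Bound

We bound the communication needed for $H$ through decision trees. Trees are assumed never to repeat a query.

**Lemma 5.** *For $d\ge1$, every decision tree for $F_d$ has a path with at least $4^{d-1}$ answers $0$.*

*Proof.* We consider adversaries that keep the restricted function nonconstant until a *critical* query, at which either answer would make it constant. At that query, the adversary can give the function either value. A correct tree cannot stop before the critical query. It suffices to construct an adversary that answers $0$ at least $4^{d-1}$ times before it.

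For $F_1=f$, answer the first query with $0$. By symmetry, this query is $x_0$ or $y_0$. The restricted polynomial still has the cubic monomial $x_1x_2y_0$ or $x_0x_2y_1$, respectively. Afterwards, always choose an answer that leaves the largest degree. The identity $g=g_0+z(g_1-g_0)$, where $g_a$ is the restriction to $z=a$, shows that the degree drops by at most one. The function is thus nonconstant after three answers, and the critical query is at least the fourth.

For $F_{d+1}$, run the adversary for $F_d$ in each of the six copies. When a copy reaches its critical query, submit the corresponding variable to the adversary for $f$. Unless that query is critical for $f$, answer so that the copy takes the value this adversary chooses. Later queries to that copy are answered arbitrarily.

The unfinished copies are nonconstant and have disjoint variables. Hence $F_{d+1}$ remains nonconstant until the query submitted to $f$ is critical, and the current query is then critical for $F_{d+1}$. By that time at least four copies have reached their critical queries. Each has contributed at least $4^{d-1}$ answers $0$. ∎

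The next lemma is a form of the lifting theorem for equality of Loff and Mukhopadhyay [13]. Appendix A proves it with the constants stated here.

**Lemma 6.** *Let $F:\{0,1\}^p\to\{0,1\}$, and let $b\ge2$ satisfy $2^b>4p^2b$. Suppose a deterministic protocol of cost $L$ computes $F(\mathrm{eq}(u,v))$ for $u,v\in[2^b]^p$. Then $F$ has a decision tree with at most $2L/(b-\log(4p^2b))$ answers $0$ on each path.*

**Theorem 2 (Incompleteness for all linear definitions).** *The predicates $H$ and $\neg H$ have linear definitions. For any linear definitions $\varphi$ of $H$ and $\psi$ of $\neg H$, the following hold.*

1. *The clauses $\Pi(\varphi\times\psi)$ are satisfiable but have no polynomial model. In particular, they have no Presburger model.*
2. *For every degree $e\ge1$ there is $\varepsilon>0$ such that, for all sufficiently large $h=6^d$, every polynomial $h$-interpolant of degree at most $e$ has weight at least $2^{\varepsilon h^\alpha}$. Here $\alpha=\log_6(4/3)>0.16$.*

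*Proof.* Definitions exist by Proposition 2. The clauses are satisfiable because $\varphi\wedge\psi$ is unsatisfiable.

Put $p=h=6^d$, $n=2h$, $b=2^d$ and $B=2^b$. From an $h$-interpolant of degree at most $e$ and weight $\kappa$, Theorem 1 gives a protocol for $F_d(\mathrm{eq}(u,v))$ on $[B]^p\times[B]^p$ of cost

$$L\le 3C\cdot6^d\log\kappa .$$

For large $d$ we have $\log(4p^2b)\le b/2$. Lemmas 5 and 6 then give

$$L\ge 4^{d-1}\cdot b/4=8^d/16 .$$

Hence $\log\kappa\ge(4/3)^d/(48C)=h^\alpha/(48C)$, which proves part 2. A polynomial model would be an $h$-interpolant of the same degree and weight for every $h$, so part 1 follows. ∎

When the degree and the moduli are fixed, part 2 says that an interpolant at depth $h=6^d$ needs $2^{\Omega(h^{\alpha})}$ inequalities.

**Remark 2.** The preprocessing in [18, Lemma 1], which removes $\mathit{cons}$ to reach normal form, puts a bounded number of dummy elements in front of list variables. Such a prefix does not affect the argument. If the two definitions receive $0^jw$ in place of $w$, for a fixed $j$, give Alice $0^ju$ and cut at $6^d+j$.

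### 5.2 An Application to ICE-Based CHC Solving

Shimoda et al. propose to use their procedure as the teacher in an ICE-based solver [4] for CHCs over lists. A learner suggests $\Delta_1^{\mathrm{sar}}$ interpretations. The teacher checks each clause by translating the conjunction of its body and its negated head. The next result holds whatever the learner does.

**Corollary 1.** *There is a finite CHC system over lists and linear integer arithmetic with the following properties.*

1. *It has a model in which every predicate and its negation have linear definitions.*
2. *For every such model and every choice of linear definitions, the integer CHCs generated for some clause have no polynomial model.*

*Proof.* Write $\gamma=(b,B,c)$. Let $\iota$, $\delta$ and $\mathit{ok}$ be the Presburger initialization, update and final test of $\mathit{fit}$. Take a counter machine that decides membership in both $E_0$ and $E_1$. Let it have initial configuration $\mathit{start}(\gamma)$ and total step function $\mathit{next}$, and let $\mathit{out}_\sigma$ say that it has halted and found $\gamma\in E_\sigma$. The system consists of the following clauses, for $\sigma\in\{0,1\}$:

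$$\begin{aligned}
A(\mathit{nil},z)&\Leftarrow \mathit{ok}(z)\\
A(\mathit{cons}(a,X),z)&\Leftarrow z'=\delta(z,a)\wedge A(X,z')\\
\mathit{Fit}(X,\gamma)&\Leftarrow z=\iota(\gamma)\wedge A(X,z)\\
\mathit{Run}(\gamma,0,y)&\Leftarrow y=\mathit{start}(\gamma)\\
\mathit{Run}(\gamma,i+1,y')&\Leftarrow \mathit{Run}(\gamma,i,y)\wedge y'=\mathit{next}(y)\\
\mathit{Out}_\sigma(\gamma)&\Leftarrow \mathit{Run}(\gamma,i,y)\wedge \mathit{out}_\sigma(y)\\
P_\sigma(X)&\Leftarrow \mathit{Fit}(X,\gamma)\wedge \mathit{Out}_\sigma(\gamma)\\
\bot&\Leftarrow P_1(X)\wedge P_0(X).
\end{aligned}$$

Consider the least solution of all clauses but the last. There, $A$ and $\mathit{Fit}$ are fold tests, and $\mathit{Run}$ and $\mathit{Out}_\sigma$ are decidable predicates on integers. By (1), $P_1=H$ and $P_0=\neg H$. This solution also satisfies the last clause, so Propositions 1 and 2 give part 1.

In every model, $P_1$ and $P_0$ are disjoint and contain $H$ and $\neg H$, respectively. They therefore equal these predicates, and Theorem 2 applies to the check of the last clause. ∎

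The check of the clause with head $P_1$ fails as well. In every model, $\exists\gamma.\ \mathit{Fit}(X,\gamma)\wedge\mathit{Out}_1(\gamma)$ is equivalent to $H(X)$, so the product of the definitions for its body is another linear definition of $H$. Letting the teacher cancel a predicate against its declared negation would thus not be enough.

### 5.3 Necessity of the Assumptions

**Proposition 3.** *Let $P(X)$ be any decidable predicate.*

1. *For every $B\ge2$, the predicate $P(X)\wedge X\in[B]^*$ and its negation have linear definitions whose product clauses have a Presburger model.*
2. *If guards may use multiplication, then $P$ and $\neg P$ have definitions whose product clauses have a Presburger model.*

*Moreover, for every unsatisfiable linear definition $\varphi$, some existentially quantified polynomial formula defines a model of $\Pi(\varphi)$.*

*Proof.* For part 1, encode the list by the fold $z\mapsto Bz+a$, starting from $1$, and record in a flag whether an element lies outside $[B]$. The final test decodes the list and decides $P$. Now apply Proposition 1.

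For part 2, let $a'=2a$ if $a\ge0$ and $a'=-2a-1$ otherwise. Use the fold $z\mapsto(z+a')^2+z+1$, starting from $0$. This update is injective in $(z,a')\in\mathbb N^2$ and increases $z$, so the final test can again decode the list. The construction and the model of Proposition 1 carry over, and only the guards become nonlinear.

For the last statement, the reachable configurations form a recursively enumerable model. Every recursively enumerable set of integer vectors is Diophantine [14]. ∎

## 6 Related Work

The closest work is that of Shimoda et al. [18]. Their undecidability theorem shows that some automata defeat the procedure. It does not exclude replacing them by other automata for the same predicates, and Proposition 1 shows that such replacements can help. We know of no earlier lower bound for this procedure that holds for all linear definitions of the predicates involved.

In relational verification, De Angelis et al. [7] and Shemer et al. [17] show that the existence of invariants in a given language depends on how two given programs are combined. We fix the way of combining them and allow all linear definitions of the same two predicates. Kostyukov et al. [11] separate languages for CHC models over data types by pumping arguments. Katsura et al. [10] extend the language of models by synthesizing catamorphisms, which are close to our fold tests. In Corollary 1 the language already contains a model, and the obstacle is confirming it.

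Extracting protocols from proofs goes back at least to Krajíček's work on feasible interpolation [12]. The elimination rounds in Theorem 1 follow the protocol of Braverman et al. [3] for convex set disjointness, with Lemma 4 in the role of their container lemma. Lemmas 2 and 3 are what make this method applicable to SARs with unbounded witnesses.

The function $f$ differs by one monomial from the function that Abbott et al. [1] derive from the Lugano process. They prove the gap between three and four queries for their function and amplify it by composition. We use the additional fact that certificates take one variable from each block, which lets an automaton check them as it reads. Lemma 6 is due to Loff and Mukhopadhyay [13] and builds on Raz and McKenzie [16]. Göös et al. [9] used lifting to separate deterministic communication from the partition number.

## 7 Conclusion

For normal-form definitions with linear guards, the reduction from SARs to CHCs cannot be made complete by choosing better definitions and allowing polynomial invariants. It already fails on $H\Rightarrow H$, and the same obstacle limits the proposed ICE teacher.

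Our predicate was built for this purpose, and it would be interesting to find a standard list property with the same behaviour. The theorem also leaves room for backends that add ghost variables depending on both factors, or that use bit-level invariants such as those of Büchi arithmetic. We do not know whether either extension is complete after a suitable choice of definitions.

## A Supplementary Material for Section 5

*Proof of Lemma 6.* Put $\tau=pb$ and $\theta=4p\tau$, so that $\theta<2^b$. For $S\subseteq[2^b]^I$ and $i\in I$, let $S_{-i}$ be the projection that omits coordinate $i$. An *$i$-line* is a nonempty fibre of this projection. Call $S$ *thick* if it is nonempty and every line, in every direction, has at least $\tau$ points. Projections of thick sets are thick. So are the nonempty *slices* obtained by fixing the value of one coordinate and then omitting it.

We describe a decision tree with input $z\in\{0,1\}^p$. It maintains:

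- a node of the protocol, with its product set $U\times V$;
- the set $I$ of unqueried coordinates, and a thick set $S\subseteq[2^b]^I$;
- for each queried $i$, sets $U_i,V_i\subseteq[2^b]$ that are the same singleton if $z_i=1$ and are disjoint if $z_i=0$.

The invariant is that every $w\in S$ has extensions $u(w)\in U$ and $v(w)\in V$ with $u(w)_i\in U_i$ and $v(w)_i\in V_i$ for all queried $i$.

Start at the root with $S=[2^b]^p$. The potential $\Phi=b|I|-\log|S|$ is initially $0$ and is always nonnegative. At an internal node there are two cases.

*Case 1: $|S|<\theta|S_{-i}|$ for some $i\in I$.* Query $z_i$.

If $z_i=1$, choose a most frequent value $a$ of coordinate $i$, set $U_i=V_i=\{a\}$, and replace $S$ by the corresponding slice. The potential does not increase.

If $z_i=0$, partition $[2^b]$ into $U_i$ and $V_i$ so that every $i$-line has an $i$-th coordinate in each part. A uniformly random partition fails with probability at most

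$$2^{(p-1)b}\cdot2^{1-\tau}=2^{1-b}<1,$$

so such a partition exists. Replace $S$ by $S_{-i}$. Each new point takes its two extensions from suitable points of its line, which preserves the invariant. The potential drops by more than $b-\log\theta$.

*Case 2: $|S|\ge\theta|S_{-i}|$ for all $i\in I$.* Suppose Alice speaks; the case of Bob is symmetric. She sends the same bit on $u(w)$ for at least half of the $w\in S$. Keep these points and move to the corresponding child. Then repeatedly delete any line with fewer than $\tau$ remaining points. Each original line is deleted at most once, so the number of points deleted is at most

$$\tau\sum_{i\in I}|S_{-i}|\le\tau p|S|/\theta=|S|/4 .$$

What remains is thick and has at least $|S|/4$ points. The potential grows by at most $2$.

At a leaf, output its label. To see that this is correct, take any $w\in S$. For each $i\in I$ with $z_i=0$, move to another point of the current $i$-line. This yields $w'\in S$ that differs from $w$ exactly at those coordinates. The pair $(u(w),v(w'))$ reaches the leaf and satisfies $\mathrm{eq}(u(w),v(w'))=z$, so the label is $F(z)$.

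Case 2 occurs at most $L$ times, so the potential increases by at most $2L$ in total. Each answer $0$ lowers it by more than $b-\log(4p^2b)$, and the bound follows. ∎
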